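# Implicit and explicit communication in two-stage control networks: the cost depends on the arithmetic of the gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Witsenhausen's counterexample with a rate-limited external channel is meant to be a building block for larger control networks. We couple any number of its first-stage and second-stage controllers through a fixed, connected gain matrix. The semi-deterministic model predicts that coupling changes the optimal cost by at most a constant factor. For scalar states, we show that this is true if and only if rows and columns can be rescaled to make every gain an algebraic number. In that case, binning on a quasicrystal is within a constant factor of optimal, uniformly over the input weight $k$, the initial variance and the rate $R$.

Otherwise, let $d\ge1$ be the transcendence degree of the normalized gains, and let $\varepsilon=\min(k,1)2^{-R}$. For large enough initial variance, the cost is at least $c\,\varepsilon^2\exp\big(c(\ln 1/\varepsilon)^{d/(d+1)}\big)$ at every vector length. Under a Diophantine condition that almost every matrix satisfies, we attain this bound up to its constants, and we give matching scalar bounds of the same kind for every variance. All constants depend on the gain matrix.

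## I. Introduction

Controllers can communicate implicitly, through the plant, or explicitly, over an external channel. Witsenhausen's counterexample [2] is the basic problem of the first kind. It has been solved to within a constant factor [3], as has a scalar infinite-horizon problem with two controllers [4].

How should the two kinds of communication be combined? Following Martins [5], Grover and Sahai [1] attached an external channel to the counterexample. A semi-deterministic model led them to a binning strategy, in which the plant carries the coarse bits and the external channel carries the bits that noise would destroy. They proved constant-factor optimality for asymptotically long vectors. Their scalar bounds separate as the rate grows.

The purpose of such a toy problem is to build on it. In wireless communication, deterministic models led from small examples to arbitrary relay networks [6]. Do the model and the strategy of [1] extend to networks in the same way?

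Consider two first-stage and two second-stage controllers, coupled by

$$G_\theta=\begin{pmatrix}1&1\\1&\theta\end{pmatrix},\qquad 2\le\theta\le3 .$$

These plants are all well conditioned, and a bit-level model treats them alike. Their optimal costs are not alike. Put $\varepsilon=\min(k,1)2^{-R}$ and $L=1+\ln(1/\varepsilon)$. For scalar states of large enough variance, we find the following.

| Gain $\theta$ | Optimal cost, with constants depending on $\theta$ |
|---|---|
| algebraic | of order $\varepsilon^2L$, as for a single link |
| transcendental | at least $c\,\varepsilon^2e^{c\sqrt L}$ |
| almost every | between $c\,\varepsilon^2e^{c\sqrt L}$ and $C\varepsilon^2e^{C\sqrt L}$ |

We prove the corresponding statements for every connected two-stage network. The lower bounds cover all strategies, and the penalty for transcendental gains survives coding over arbitrarily long vectors. The single-link case also closes the scalar gap left in [1].

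Arithmetic effects are known in neighboring subjects. Etkin and Ordentlich [7] found them in interference channels, and real interference alignment [8] uses monomials in the gains, as we do. The closest mathematical precedents are due to Konyagin and Łaba [9] and to Conlon and Lim [10]. The former found an algebraic–transcendental dichotomy for well-distributed planar sets. The latter proved that $|A+\theta A|\ge e^{c\sqrt{\ln|A|}}|A|$ for finite sets $A$ and transcendental $\theta$, matching a construction in [9]. Those results count exact sums, whereas a control strategy may align only approximately and only with high probability.

Our strategies descend from Wyner–Ziv binning [11] and its lattice version for linear functions [12]. For algebraic gains they use Meyer's model sets [13].

Section II states the problem. Section III turns the semi-deterministic prediction into a strategy over the reals. Section IV states and proves the main theorems. Section V draws two consequences, for periodic strategies and for closed-form bounds.

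## II. Notation and problem statement

We call the first-stage controllers *encoders* and the second-stage controllers *decoders*. There are finitely many of each, and all signals lie in $\mathbb R^m$.

Encoder $j$ observes $X_{0,j}\sim\mathcal N(0,\sigma^2I_m)$. As Borel functions of this observation, it chooses an input $U_j$ and a message $W_j$ that takes at most $2^{mR}$ values. Decoder $i$ receives all the messages and observes

$$Y_i=S_i+Z_i,\qquad S_i=\sum_jG_{ij}(X_{0,j}+U_j),$$

where $Z_i\sim\mathcal N(0,I_m)$. It then applies an input $\widehat S_i$. Initial states and noises are independent. For $k,\sigma>0$ and $R\ge0$, let $J_m$ be the infimum over all strategies of

$$\frac1m\,\mathbb E\Big[k^2\sum_j\|U_j\|^2+\sum_i\|S_i-\widehat S_i\|^2\Big].$$

The matrix $G=(1)$ gives the problem of [1]. Taking $R=0$ gives an LQG problem with no external channel.

Join row $i$ to column $j$ when $G_{ij}\ne0$. **We assume throughout that this bipartite graph is connected.** Fix a spanning tree. Choose nonzero numbers $\alpha_i,\beta_j$, with $\beta_1=1$, so that $g_{ij}=\alpha_iG_{ij}/\beta_j$ equals $1$ on every tree edge. Writing $X_j=\beta_jX_{0,j}$, we have

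$$\alpha_iS_i=\sum_jg_{ij}(X_j+\beta_jU_j).\tag{1}$$

Let $F$ be the field generated by the $g_{ij}$. It is also generated by the alternating products of gains around cycles, so it does not depend on the tree. Let $d$ be its transcendence degree over $\mathbb Q$. Thus $d=0$ exactly when rescaling can make all gains algebraic. Choose a transcendence basis $\theta=(\theta_1,\dots,\theta_d)$ among the $g_{ij}$.

We call $G$ *Diophantine* if these choices can be made so that

$$\ln|P(\theta)|\ge-C\,(1+\deg P+\ln\|P\|_\infty)^{d+1}\tag{2}$$

for every nonzero integer polynomial $P$. Here $\|P\|_\infty$ is the largest modulus of a coefficient.

Almost every $\theta\in\mathbb R^d$ satisfies (2) for some $C$. This is due to Nesterenko [14] for $d=1$ and to Mikhailov [15] in general. The tree entries of $G$ and the non-tree entries of $g$ are smooth coordinates on the matrices with a given graph. Hence almost every such matrix is Diophantine, with $d$ equal to the number of non-tree edges.

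Entropies are in nats. The positive constants $c,C$ depend only on $G$ and may change from line to line. The symbols $N,N',N_j$ denote fresh independent standard Gaussian vectors. Finally, set

$$\varepsilon=\min(k,1)\,2^{-R},\qquad L=1+\ln\frac1\varepsilon,$$

$$J_\circ=\varepsilon^2\min(\sigma^2,L),\qquad B=\min\Big(L,\ \ln^+\frac{\sigma}{\sqrt L}\Big).$$

## III. The semi-deterministic model for a network

### A. What does the model predict?

In the model of [1], signals are binary words and addition is XOR. A gain acts as a shift. Let each encoder send $R$ bits of its state, starting near the noise level, and let it clear the lower bits if its input is cheap.

Shifts and XORs of words that end in zeros again end in zeros. Every decoder can therefore rebuild its corrupted bits, apart from a bounded number lost to the shifts. For large $\sigma$, this suggests a cost of order $\varepsilon^2$ for every $G$, the same as for one link. The heuristic is not used in any proof.

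### B. What replaces the words that end in zeros?

For a single link the answer is a lattice. A network needs a set that stays sparse in every combination that a decoder sees. Call a nonempty closed set $A\subset\mathbb R$ *$t$-aligned* if, for every row $i$ and all $a_j,a_j'\in A$, the number $\sum_jg_{ij}(a_j-a_j')$ has modulus at most $t$ or at least $1$.

**Lemma 1.** (i) *We have $J_1\le C\varepsilon^2\sigma^2$.*

(ii) *Suppose that $A$ is $\varepsilon$-aligned and that every $x$ with $|x|\le\sigma^2/L$ lies within $\mu\ge1$ of $A$. Then $J_1\le C\varepsilon^2L\mu^2$.*

*Proof.* We first need a quantizer. Let $s=\lceil\lfloor2^R\rfloor/2\rceil$ and $\varphi(x)=x/(1+|x|)$. Round $x$ toward zero to one of the $2s-1\le2^R$ points $\varphi^{-1}(l/s)$, $|l|<s$. The error is at most $(1+|x|)^2/s$. After rescaling, any real random variable $e$ can thus be quantized with root-mean-square error at most $C2^{-R}\|e\|_{L^4}$.

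**Encoding.** For (ii), let $\Lambda=12\max_i|\alpha_i|\sqrt L$. Encoder $j$ writes $X_j=a_j+e_j$, where $a_j$ is a nearest point of $\Lambda A$. Since $\operatorname{dist}(x,A)\le\mu+x^2L/\sigma^2$ for all $x$, we have $\|e_j\|_{L^4}\le C\Lambda\mu$.

The encoder quantizes $e_j$ to $q_j$, with error $e_j'=e_j-q_j$, and sends $q_j$. It applies $U_j=-e_j'/\beta_j$ if $k\le1$, and $U_j=0$ otherwise. The first-stage cost is at most $C\varepsilon^2\Lambda^2\mu^2$.

**Decoding.** By (1),

$$\alpha_iY_i-\sum_jg_{ij}q_j=v+e+\alpha_iZ_i,\qquad v=\sum_jg_{ij}a_j .$$

Here $e=0$ if $k\le1$, and $e=\sum_jg_{ij}e_j'$ otherwise. In both cases $\|e\|_{L^2}\le C\varepsilon\Lambda\mu$.

The decoder rounds the left side to a nearest point $\hat v$ in the closure of $\Lambda\sum_jg_{ij}A$. It then applies $\widehat S_i=(\hat v+\sum_jg_{ij}q_j)/\alpha_i$, so that $\alpha_i(S_i-\widehat S_i)=v+e-\hat v$.

We have $|\hat v-v|\le2|e+\alpha_iZ_i|$. By alignment, $|\hat v-v|$ is also either at most $\Lambda\varepsilon$ or at least $\Lambda$. Therefore

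$$|\hat v-v|\le\Lambda\varepsilon+4|e|+4|\alpha_iZ_i|\,\mathbf 1\{|\alpha_iZ_i|\ge\Lambda/4\}.$$

The last term has second moment at most $Ce^{-2L}\le C\varepsilon^2$. This proves (ii).

For (i), use $A=\{0\}$. Then $\hat v=v=0$ and $\|e_j\|_{L^4}\le C\sigma$. ∎

For one link and $A=\mathbb Z$, this is essentially the binning strategy of [1].

## IV. Scalar and vector versions of the problem

**Theorem 1 (Scalar case).** *The following hold for all $k,\sigma>0$ and $R\ge0$.*

(a) *If $d=0$, then $cJ_\circ\le J_1\le CJ_\circ$.*

(b) *If $d\ge1$ and $G$ is Diophantine, then*

$$cJ_\circ\exp\big(cB^{d/(d+1)}\big)\le J_1\le CJ_\circ\exp\big(CB^{d/(d+1)}\big).$$

**Theorem 2 (Every vector length).** *Let $d\ge1$.*

(a) *For every $k$ and $R$ there is a finite $\sigma_*$ such that, for all $\sigma\ge\sigma_*$ and all $m$,*

$$J_m\ge c\,\varepsilon^2\exp\big(cL^{d/(d+1)}\big).$$

(b) *If $G$ is Diophantine, one may take $\sigma_*=1/\varepsilon$. Moreover, $J_m\le C\varepsilon^2\exp(CL^{d/(d+1)})$ for all $\sigma$ and $m$.*

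By Theorem 1(a), $J_\circ$ is the scalar single-link cost up to absolute constants. So a scalar network stays within a constant factor of the single link, over all parameters, exactly when $d=0$.

### A. Lower bound

The idea is as follows. Given the message of a good encoder, its state is nearly unconstrained at coarse scales but is tightly clustered below the noise level. Serving all decoders forces this conditional distribution to be nearly invariant under multiplication by the gains, and hence by polynomials in them. For transcendental gains, some polynomial of modest size is tiny but nonzero. Multiplying by it moves the coarse uncertainty into the gaps between clusters.

Fix $\delta>0$ and a strategy of cost at most $\delta^2$. We first make the implicit message explicit. Let $K_j\in\mathbb Z^m$ be the coordinatewise rounding of $U_j/\delta$, and put

$$V_j=(W_j,K_j),\qquad \bar X_j=X_j+\delta N_j .$$

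Then $\mathbb E\|K_j\|^2\le4m/k^2$. Adding a uniform dither to $K_j$ and using the Gaussian maximum-entropy bound gives

$$H(V_j)\le m\big(\ln(1/\varepsilon)+C\big).\tag{3}$$

The next lemma uses a change of noise distribution, in the spirit of [3].

**Lemma 2.** *Suppose $b>0$ satisfies $1\le b^2\le1+\frac2m\ln\frac1\delta$. Fix a row $i$ and a nonempty set $\mathcal I$ of columns adjacent to it. Put*

$$T=\sum_{j\in\mathcal I}g_{ij}X_j,\qquad\bar T=\sum_{j\in\mathcal I}g_{ij}\bar X_j,\qquad V=(V_j)_{j\in\mathcal I}.$$

*Then $h(\bar T\mid T+bN,V)\le m(\ln\delta+C)$.*

*Proof.* Let $O$ denote the initial states outside $\mathcal I$. By independence, conditioning on $O$ does not change the entropy in question. The pair $(V,O)$ determines all messages. By (1), for some function $\phi$,

$$\alpha_iS_i=T+\phi(V,O)+e,\qquad\|e\|^2\le Cm\delta^2 .$$

We reveal two more observations. The first is $Y'=S_i+bZ'$, where $Z'$ is independent and uniform on $[-1,1]^m$. It can be predicted from $(T+bN,V,O)$ with mean-square error at most $Cmb^2$, while its own noise has entropy $m\ln2b$. Revealing it therefore reduces the entropy by at most $Cm$.

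Now $S_i$ can be estimated with mean-square error at most $Cm$. If $b\le3$, use $Y'$ itself. If $b>3$, feed $Y'$ to decoder $i$ in place of $Y_i$. The ratio of the density of $bZ'$ to that of $Z_i$ is at most

$$\big(\sqrt{\pi e/2}\,/\,b\big)^m e^{m(b^2-1)/2}\le1/\delta,$$

so the resulting error is at most $m\delta\le m$. Hence revealing the second observation, $Y_i=S_i+Z_i$, also reduces the entropy by at most $Cm$.

Finally, $\alpha_i\widehat S_i-\phi(V,O)$ estimates $\bar T$ with mean-square error at most $Cm\delta^2$. ∎

We also need some entropy calculus for sums; see [16] for background. A *labelled vector* is a pair $(X,V)$ with $\mathbb E\|X\|^2<\infty$ and $h(X\mid V)>-\infty$. Labelled summands are always independent copies, and a sum carries the labels of all its summands. With entropies conditioned on the labels, define

$$\rho(X,Y)=h(X+Y)-h(X)=I(Y;X+Y).$$

For $\lambda\ne0$,

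$$\rho(\lambda X,\lambda Y)=\rho(X,Y),\qquad\rho(X+Z,Y)\le\rho(X,Y),\qquad\rho(X,Z)\le\rho(X,Y)+\rho(Y,Z).\tag{4}$$

The second relation is data processing. The third follows from it, since $h(X+Z)\le h(X+Y+Z)\le h(X+Y)+\rho(Y,Z)$.

Say that an integer polynomial has *size $n$* if its degree in each variable is less than $n$ and its coefficients have modulus at most $2^n$.

**Lemma 3.** *Let $X$ be a labelled vector with $\rho(X,X)\le\rho_0$ and $\rho(X,\theta_lX)\le\rho_0$ for $1\le l\le d$. If $P$ has size $n$ and $P(\theta)\ne0$, then*

$$\rho(X,P(\theta)X)\le C_d\,n\,\rho_0,$$

*where $C_d$ depends only on $d$.*

*Proof.* See Appendix A. ∎

The bound is linear in $n$, although $P$ takes about $n^{d+1}$ bits to describe. This is the source of the exponent $d/(d+1)$.

*Proof of the lower bounds in Theorems 1 and 2.* If $\delta^2>\varepsilon$, all the claimed bounds hold for $\delta^2$ with $c$ small, because $B\le L$ and $\varepsilon=e^{1-L}$. So assume $\delta^2\le\varepsilon$, and take

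$$b^2=1+\frac1m\ln\frac1\varepsilon .$$

Lemma 2 applies. Also $1\le b\le\sqrt L$, with $b=\sqrt L$ when $m=1$.

**Step 1: the message says little about coarse bits.** Apply Lemma 2 to a tree edge at column $1$, with $\mathcal I=\{1\}$. This gives

$$H(V_1\mid X_1+bN)\ge h(\bar X_1\mid X_1+bN)-m(\ln\delta+C)\ge m\Big(\ln\frac{\min(\sigma,b)}{\delta}-C\Big).$$

Subtract this from (3). For a suitable constant $C_1$,

$$0\le I(V_1;X_1+bN)\le m(\Delta-1),\qquad\Delta:=\ln\frac{\delta}{\varepsilon\min(\sigma,b)}+C_1.\tag{5}$$

Thus $\Delta\ge1$, and

$$\delta^2=e^{-2C_1}\varepsilon^2\min(\sigma^2,b^2)\,e^{2\Delta}.\tag{6}$$

In particular, $J_1\ge cJ_\circ$ for every $G$. It remains to bound $\Delta$ from below when $d\ge1$ and $\sigma\ge b$.

**Step 2: near-invariance.** In the notation of Lemma 2,

$$I(\bar T;T+bN\mid V)\le h(T+bN)-h(bN)\le m\big(\ln(\sigma/b)+C\big).$$

Lemma 2 and (3) now give, respectively,

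$$h(\bar T\mid V)\le m\big(\ln(\sigma\delta/b)+C\big),\qquad h(\bar X_j\mid V_j)\ge m\big(\ln(\sigma\varepsilon)-C\big).\tag{7}$$

Label $\bar X_j$ by $V_j$. If $(i,j)$ is a tree edge and $(i,j')$ is another edge, then (7) with $\mathcal I=\{j,j'\}$ yields

$$\rho(\bar X_j,g_{ij'}\bar X_{j'})\le Cm\Delta.$$

Walking along the tree and using (4), we get $\rho(\bar X_j,\bar X_{j'})\le Cm\Delta$ for all $j,j'$. For $j=j'$, walk to another column and back.

Each $\theta_l$ is some $g_{ij'}$, and row $i$ also contains a tree edge. So (4) gives $\rho(\bar X_1,\theta_l\bar X_1)\le Cm\Delta$. By Lemma 3, if $\eta\neq0$ is the value at $\theta$ of a polynomial of size $n$, then

$$\rho(\bar X_1,\eta\bar X_1)\le Cnm\Delta.\tag{8}$$

**Step 3: a small multiplier fills the gaps.** Let $0<|\eta|\le1$, and put $a=\max(\delta,b|\eta|)\le b$. Let $(\tilde X,\tilde V)$ be an independent copy of $(X_1,V_1)$. Define

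$$\mathbf V=(V_1,\tilde V),\qquad Y=X_1+\eta\tilde X,\qquad Y_a=Y+aN,\qquad Y_b=Y_a+bN'.$$

Since $a\ge\delta$, data processing and the chain rule give

$$h(Y+\delta N\mid\mathbf V)\ge h(\delta N)+I(Y;Y_b\mid\mathbf V)+I(Y;Y_a\mid Y_b,\mathbf V).\tag{9}$$

By (5), the first mutual information is at least

$$h(X_1+bN'\mid V_1)-h(aN+bN')\ge m\big(\ln(\sigma/b)-\Delta-C\big).$$

For the second, put $X^*=\eta\tilde X+aN$. Because $a/|\eta|\ge b$, (5) and data processing give $I(X^*;\tilde V)\le m\Delta$. Conditioning on $X_1$, we obtain

$$\begin{aligned}I(Y;Y_a\mid Y_b,\mathbf V)&\ge h(X^*\mid X^*+bN',\tilde V)-h(aN)\\&\ge h(X^*\mid X^*+bN')-m\Delta-h(aN)\\&\ge m\Big(\ln\frac{\min(|\eta|\sigma,b)}{a}-\Delta-C\Big).\end{aligned}$$

The left side of (9) is at most $h(\bar X_1\mid V_1)+\rho(\bar X_1,\eta\bar X_1)$. Bound these two terms by the first inequality in (7) and by (8). Since $\Delta\ge1$, we conclude that

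$$\ln\min\Big\{\frac{|\eta|\sigma}{\delta},\ \frac\sigma b,\ \frac b\delta,\ \frac1{|\eta|}\Big\}\le Cn\Delta.\tag{10}$$

**Step 4: choosing the multiplier.** There are $2^{n^{d+1}}$ polynomials of size $n$ with coefficients in $[0,2^n)$. Their values at $\theta$ are distinct and lie in $[-e^{Cn},e^{Cn}]$. Subtract the closest two. For all $n\ge n_0(G)$, this gives a polynomial of size $n$ whose value satisfies

$$0<|\eta|\le e^{-n^{d+1}/2}.$$

For Theorem 2(a), take $n=\max(n_0,\lceil L^{1/(d+1)}\rceil)$ and $\sigma_*=\sqrt L/(\varepsilon|\eta|)$. For $\sigma\ge\sigma_*$, each of the four quantities in (10) is at least $\varepsilon^{-1/2}$. Hence $\Delta\ge cL^{d/(d+1)}$, and (6) gives the claim.

Now let $G$ be Diophantine, so that $|\eta|\ge e^{-C_0n^{d+1}}$ for a constant $C_0$. Take $n=\lfloor(B/2C_0)^{1/(d+1)}\rfloor$. If $B$ exceeds a suitable constant, then $n\ge n_0$ and

$$|\eta|\ge e^{-B/2},\qquad\sigma/\delta\ge\sigma/b\ge e^B,\qquad b/\delta\ge e^{(B-1)/2}.$$

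The left side of (10) is then at least $cB$, so $\Delta\ge cB^{d/(d+1)}$. For smaller $B$, the same conclusion follows from $\Delta\ge1$.

With (6), this proves the lower bound in Theorem 1(b). It also proves the one in Theorem 2(b), since $\sigma\ge1/\varepsilon$ implies $\sigma\ge\sqrt L$ and $B\ge(L-1)/2$. ∎

### B. Upper bound

If $\sigma^2\le L$, Lemma 1(i) gives the upper bounds in Theorem 1. Assume now that $\sigma^2>L$.

**Algebraic gains.** Here $F$ is a real number field. Under the Minkowski embedding, its ring of integers $\mathcal O_F$ is a lattice. Let $\mu_0$ be its covering radius in the maximum norm, and define the model set

$$A=\{x\in\mathcal O_F:\ |\iota(x)|\le\mu_0\text{ for every embedding }\iota\ne\mathrm{id}\}.$$

Approximating the point $(x,0,\dots,0)$ shows that every real $x$ lies within $\mu_0$ of $A$.

Choose a positive integer $q_0$ with $q_0g_{ij}\in\mathcal O_F$ for all $i,j$. A nonzero number $q_0\sum_jg_{ij}(a_j-a_j')$ is an algebraic integer whose other conjugates are bounded. Its norm has modulus at least $1$, so its own modulus is at least $c$. A fixed multiple of $A$ is therefore $0$-aligned. Lemma 1(ii) completes the proof of Theorem 1(a).

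**Transcendental gains.** We use two constructions. One aligns approximately on the whole line, and the other aligns exactly on a bounded interval.

**Lemma 4.** *Let $d\ge1$ and let $G$ be Diophantine. Put $w_n=\exp(n^{d+1}/2)$. For all large $n$ there exist:*

(i) *a $w_n^{-1}$-aligned set within $e^{Cn^d}$ of every real number;*

(ii) *a $0$-aligned set within $e^{Cn^d}$ of every point of $[-w_n,w_n]$.*

*Proof.* See Appendix B. ∎

Take the least admissible $n$ with $w_n\ge e^{2B}$. Then $n^d\le C(1+B^{d/(d+1)})$. If $B=L$, then $w_n^{-1}\le\varepsilon$ and we use the first set. Otherwise $w_n\ge\sigma^2/L$ and we use the second. Lemma 1(ii) completes the proof of Theorem 1(b).

Running a scalar strategy in each coordinate gives $J_m\le J_1$. Since $B\le L$ and $L\le\exp(CL^{d/(d+1)})$, Theorem 2(b) follows. ∎

## V. Discussions and conclusions

Are quasicrystals needed, or would uniform quantizers with cyclic binning do? For irrational gains, every fixed strategy of the latter kind fails at large variance.

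**Corollary 1.** *Let $G=G_\theta$ with $\theta$ irrational, and let $m=1$. Fix encoders for which $(U_j,W_j)$ is a bounded periodic function of $X_{0,j}$. With the best decoders, the lower limit of the cost as $\sigma\to\infty$ is at least $c>0$, where $c$ depends only on $\theta$.*

*Proof.* Suppose the cost is at most $\delta^2\le1$ along a sequence $\sigma\to\infty$. Each $V_j$ is a fixed finite-valued function of $X_j$, with some period $p_j$. For one of the two rows, $T=X_1+\lambda X_2$ with $p_1/(\lambda p_2)$ irrational.

Given $T$, the pair $(X_1,X_2)$ has Gaussian spread of order $\sigma$ along a line that equidistributes modulo the periods. Approximate the indicators of $V_1$ and $V_2$ in mean square by trigonometric polynomials. This shows that the conditional law of $(V_1,V_2)$ converges, uniformly in $T$, to a law that does not depend on $T$. Hence $I(T;V)\to0$. Lemma 2 with $b=1$ gives

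$$\ln\delta+C\ge h(T\mid T+N)-I(T;V),$$

and the right side tends to $\frac12\ln2\pi e$. ∎

Could some more elaborate formula still approximate the cost for all gains? Call a function a *closed form* if it is built from real constants in finitely many steps, using arithmetic, exponentials, logarithms, the Gaussian tail function, and infima or suprema over real variables under constraints of the same kind. The scalar bounds of [1] and [3] are closed forms.

**Corollary 2.** *Consider the four-controller LQG problem with $G=G_\theta$, $R=0$ and $m=1$. No closed form $\Phi(\theta,k,\sigma)$ is within a constant factor of $J_1$ for all $\theta\in[2,3]$, $k\in(0,1]$ and $\sigma>0$, even if the factor may depend on $\theta$.*

*Proof.* Suppose that $\Phi$ exists. By Theorems 1(a) and 2(a), the set

$$\Big\{\theta\in[2,3]:\ \sup_{0<k\le1,\ \sigma>0}\frac{\Phi(\theta,k,\sigma)}{k^2(1+\ln(1/k))}<\infty\Big\}$$

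consists exactly of the algebraic numbers in $[2,3]$. It is first-order definable in the real field with the exponential and Gaussian tail functions, both of which are Pfaffian. By Wilkie's theorem [17], every subset of $\mathbb R$ so definable is a finite union of points and intervals. This is a contradiction. ∎

For algebraic and Diophantine networks with $\sigma\ge1/\varepsilon$, the semi-deterministic model does predict the correct leading exponent: the cost is $\varepsilon^{2-o(1)}$. Approximate optimality requires the next term, which depends on the arithmetic of the gains.

Several questions remain. We have not found the constant in the exponent of Theorem 1(b), so that result is not a constant-factor approximation. We have no matching upper bound for transcendental matrices that violate (2). For algebraic gains, we have proved constant-factor optimality only for scalar states. Networks with more than two stages are not treated.

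## Appendix A: Proof of Lemma 3

The proof combines the fibring inequality of Green, Manners and Tao [18, Prop. 1.4] with a minimization in the style of Petridis [19] and of [20]. For integer dilates of finite sets, logarithmic dependence on the coefficient goes back to Bukh [21].

All entropies below are conditioned on the labels. For a labelled vector $X$, define

$$\mathsf MX=X^{(1)}-X^{(2)}+\sum_{l=1}^d\theta_lX^{(l+2)},\qquad\partial(X)=h(\mathsf MX)-h(X)\ge0,$$

where the $X^{(i)}$ are independent copies. The quantity $\partial$ is invariant under nonzero scaling. We have

$$h(X^{(1)}-X^{(2)})+h(X^{(3)})\le h(X^{(1)}+X^{(3)},X^{(2)}+X^{(3)})\le2h(X^{(1)}+X^{(3)}).$$

So $\rho(X,-X)\le2\rho(X,X)$. By (4), the given vector satisfies $\partial(X)\le(d+2)\rho_0$.

**Fibring.** Let $Y,Z$ be independent labelled vectors. Write $(Z\mid Y+Z)$ for $Z$ labelled by both labels and by $Y+Z$. The chain rule gives

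$$h(Y)+h(Z)=h(Y+Z)+h(Z\mid Y+Z).$$

Apply the same identity to $\mathsf MY$ and $\mathsf MZ$. In its last term, conditioning on every $Y^{(i)}+Z^{(i)}$ can only lower the entropy. Subtracting the two relations, we obtain

$$\partial(Y+Z)+\partial(Z\mid Y+Z)\le\partial(Y)+\partial(Z).\tag{11}$$

**Minimization.** Put $\ell=(d+4)n$ and fix $\zeta>0$. A *refinement* $X'$ of $X$ is the same vector with an enlarged label and finite entropy. Choose a refinement within $\zeta$ of the infimum of the nonnegative functional

$$\partial(X')+\frac{h(X)-h(X')}{\ell}.$$

Comparison with $X$ itself gives

$$\partial(X')\le\partial(X)+\zeta,\qquad h(X)-h(X')\le\ell(\partial(X)+\zeta).\tag{12}$$

For independent $Y$ and $\lambda\ne0$, the vector $(X'\mid Y+\lambda X')$ is another refinement. Its entropy is $h(X')-\rho(Y,\lambda X')$. Near-minimality and (11) therefore imply

$$\partial(Y+\lambda X')\le\partial(Y)+\frac{h(Y+\lambda X')-h(Y)}{\ell}+\zeta.\tag{13}$$

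Let $a_j=h(\mathsf M^jX')-h(X')$ and $\partial_0=\partial(X)+(d+2)^\ell\zeta$. The vector $\mathsf M^jX'$ is $X'$ plus $(d+2)^j-1$ independent dilates of $X'$. Add these one at a time and sum (13). For $j<\ell$, this gives

$$a_{j+1}-a_j=\partial(\mathsf M^jX')\le\partial_0+a_j/\ell .$$

Since $a_0=0$, it follows that $a_\ell\le(e-1)\ell\partial_0$.

**Passing to the polynomial.** The summands of $\mathsf M^\ell X'$ are indexed by words of length $\ell$ in $1,-1,\theta_1,\dots,\theta_d$. Each signed monomial of degree less than $n$ in every variable occurs at least $2^{4n-1}\ge8^n$ times.

Let $\Sigma_s$ be a sum of $s$ independent copies of $X'$. By (4), the increments of $h(\Sigma_s)$ are nonincreasing. Hence, for $s=4^n$,

$$\rho(\Sigma_s,X')\le\frac{h(\Sigma_{s+1})-h(X')}{s}\le4^{-n}a_\ell .$$

Write $\eta=P(\theta)=\sum_t\lambda_t$ as a sum of at most $n^d2^n$ signed monomials, each used at most $2^n$ times. Give each term its own block $\lambda_t\Sigma_s^{(t)}$ of summands of $\mathsf M^\ell X'$.

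For a further copy $X''$ of $X'$, the observations $\lambda_t(\Sigma_s^{(t)}+X'')$ are conditionally independent given $X''$ and the labels. Their sum, together with the unused summands, is $\mathsf M^\ell X'+\eta X''$. Data processing gives

$$\rho(\mathsf M^\ell X',\eta X')\le n^d2^n\,4^{-n}a_\ell\le C_da_\ell .$$

Consequently $\rho(X',\eta X')\le(1+C_d)a_\ell$.

Removing the two enlarged labels raises the entropy of $X'+\eta X''$ by at most $2(h(X)-h(X'))$. By (12), $\rho(X,\eta X)\le C_d\,\ell\,\partial_0$, after enlarging $C_d$. Let $\zeta\to0$. ∎

## Appendix B: Proof of Lemma 4

**Frequencies.** Let $\nu_1=1,\nu_2,\dots,\nu_D$ be a basis of $F$ over $\mathbb Q(\theta)$. Let $\Omega_n$ consist of the $Dn^d$ numbers $\theta_1^{a_1}\cdots\theta_d^{a_d}\nu_t$ with $0\le a_l<n$.

For a suitable $C_0$ and all $n\geq 1$, every nontrivial integer combination of $\Omega_n$ with coefficients of modulus at most $2^n$ has modulus at least

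$$s_n=e^{-C_0n^{d+1}}.\tag{14}$$

Indeed, its norm to $\mathbb Q(\theta)$, multiplied by a fixed denominator, is a nonzero integer polynomial of size $O(n)$. Its other conjugates have modulus at most $e^{Cn}$. So (2) implies (14).

The constant $C_0$ is too lossy for our purpose. We remove the loss with random multipliers, as in Kaufman's projection argument [22]. Let $\xi_1,\dots,\xi_r$ be independent and uniform on $[1,2]$, where $r$ is a large constant. Put

$$Q=2^n,\qquad M=rDn^d,\qquad\boldsymbol\omega_n=(\xi_a\omega)_{a\le r,\ \omega\in\Omega_n}\in\mathbb R^M.$$

Fix a constant $K\ge1$. We claim that, for a suitable $C$ and all large $n$, the following hold with probability greater than $1/2$, simultaneously for all nonzero $z\in\mathbb Z^M$ and real $y$:

$$\|z\|\le KQ\sqrt M\ \Longrightarrow\ |\langle z,\boldsymbol\omega_n\rangle|\ge e^{-CM}Q^{-M},\tag{15}$$

$$\|y\boldsymbol\omega_n-z\|\le K\sqrt M/Q\ \Longrightarrow\ |y|\ge e^{-CM}Q^M.\tag{16}$$

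Both proofs use the fact that a ball of radius $O(\sqrt M)$ meets only $e^{O(M)}$ cubes of a unit grid. This follows by comparing volumes.

**Proof of (15).** Let $P$ be a combination of $\Omega_n$ with independent coefficients, each uniform on $Q$ consecutive integers. For $l\le n$, split each range into blocks of length $2^l$. Condition on the coefficients outside $\Omega_l$ and on the blocks containing the others. The remaining $2^{Dl^{d+1}}$ values are $s_l$-separated, so

$$\Pr(|P|<s_l)\le2^{1-Dl^{d+1}}.$$

For $s_{2n}\le u\le s_1$, take the largest $l\le n$ with $s_l\ge u$. Then $u\ge s_{2l}$. Hence there is a constant $c_1>0$, independent of $r$, such that

$$\Pr(|P|<u)\le Cu^{c_1}\qquad(u\ge s_{2n}).\tag{17}$$

For $z$ as in (15), write $\langle z,\boldsymbol\omega_n\rangle=\sum_a\xi_aP_a$. For large $n$, (14) gives $\max_a|P_a|\ge s_{2n}$. Also,

$$\Pr\big(|\langle z,\boldsymbol\omega_n\rangle|<v\big)\le2v/\max_a|P_a|.$$

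Sum this over the relevant $z$ in one grid cube of side $Q$. For a uniform point of the cube, the $P_a$ are independent. So if $rc_1\ge2$, (17) bounds the sum by

$$2vQ^M\Big(1+\int_{s_{2n}}^1C^ru^{rc_1-2}\,du\Big)\le CvQ^M.$$

Sum over the $e^{O(M)}$ cubes, and take $v=e^{-CM}Q^{-M}$ with $C$ large. Then (15) fails with probability tending to zero.

**Proof of (16).** Suppose $|y|\ge1/s_l$. For every cube of side $2^{-l}$ in $(\mathbb R/\mathbb Z)^{\Omega_l}$,

$$\Pr\big((\xi_ay\omega)_{\omega\in\Omega_l}\text{ lies in the cube}\big)\le C(3\cdot2^{-l})^{Dl^d}.\tag{18}$$

To see this, majorize the indicator of each side by a shifted, scaled Fejér kernel of degree less than $2^l$ and mean at most $3\cdot2^{-l}$. Majorize the density of $\xi_a$ by a fixed integrable function whose Fourier transform vanishes outside $(-1,1)$. By (14), every nonconstant term in the product of the kernels integrates to zero.

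Now define the random set

$$\mathcal B=\Big\{y:\ \max_{\omega\in\Omega_n}|y\omega|\ge\tfrac14,\quad\operatorname{dist}(y\boldsymbol\omega_n,\mathbb Z^M)\le2K\sqrt M/Q\Big\}.$$

For $|y|\ge1/s_n$, cover the ball by cubes of side $1/Q$ and use (18) with $l=n$, independently for each $a$. This gives $\Pr(y\in\mathcal B)\le e^{O(M)}Q^{-M}$.

For $|y|<1/s_n$ and large $n$, enclose the ball in a single cube of side $2^{-n/2}$. After decreasing $c_1$ if necessary, we get

$$\Pr(y\in\mathcal B)\le C^r\min(2^{-n/2},|y|^{-c_1})^r .$$

The first bound in the minimum uses one frequency with $|y\omega|\ge1/4$. The second is trivial if $|y|<1/s_1$. Otherwise it follows from (18) with the largest $l\le n/2$ such that $1/s_l\le|y|$, since then $|y|\le1/s_{3l}$.

With $rc_1\ge2$, the expected measure of $\mathcal B\cap[-y_0,y_0]$ is thus at most

$$C^r2^{-n(r-1/c_1)/2}+y_0e^{O(M)}Q^{-M}.\tag{19}$$

If (16) fails at $y$ and $n$ is large, then $\mathcal B$ contains every point within

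$$\tau=\big(2Q\max_{\omega\in\Omega_n}|\omega|\big)^{-1}\ge e^{-C_2n}$$

of $y$. The constant $C_2$ does not depend on $r$. Choose $r$ large, then $C$ large, and take $y_0=2e^{-CM}Q^M$. Since $M\ge n$, the bound (19) is $o(\tau)$. By Markov's inequality, (16) also fails with probability tending to zero.

**From separation to covering.** We use Banaszczyk's transference theorem [23]. For any Euclidean norm on $\mathbb R^M$, the length of the shortest nonzero vector of $\mathbb Z^M$, times the covering radius of $\mathbb Z^M$ in the dual norm, is at most $M/2$. For $t>0$, consider the dual pair

$$\|x\|_t^2=\frac{\|x\|^2}{Q^2}+t^2\langle x,\boldsymbol\omega_n\rangle^2,\qquad\|x\|_{t,*}^2=\min_y\Big(Q^2\|x-y\boldsymbol\omega_n\|^2+\frac{y^2}{t^2}\Big).$$

Take $t=\sqrt Me^{CM}Q^M$. By (15), nonzero integer vectors have $\|z\|_t\ge\sqrt M$. Approximate $x\boldsymbol\omega_n$ by an integer vector in the dual norm. This shows that every real $x$ lies within $Q^Me^{O(M)}$ of the Bohr set

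$$A_n=\{y:\ \operatorname{dist}(y\boldsymbol\omega_n,\mathbb Z^M)\le\sqrt M/Q\}.$$

Next take $t=e^{-CM}Q^M/\sqrt M$. By (16), nonzero integer vectors have $\|z\|_{t,*}\ge\sqrt M$. Approximate $x\boldsymbol\omega_n/\|\boldsymbol\omega_n\|^2$ in the first norm, noting that $\|\boldsymbol\omega_n\|\ge1$. This shows that every $x\in[-1,1]$ lies within $Q^{-M}e^{O(M)}$ of the finite set

$$A_n^*=\{\langle z,\boldsymbol\omega_n\rangle:\ z\in\mathbb Z^M,\ \|z\|\le2Q\sqrt M\}.$$

**Alignment.** Choose a nonzero $q_0\in\mathbb Z[\theta]$ such that each $q_0g_{ij}\nu_t$ is a $\mathbb Z[\theta]$-combination of $\nu_1,\dots,\nu_D$. For a constant $c_0$ and $n'=n+c_0$, there are integer matrices $\Gamma_{ij}$ with

$$q_0g_{ij}\,\boldsymbol\omega_n=\Gamma_{ij}\,\boldsymbol\omega_{n'}.$$

Their absolute row and column sums are bounded, and hence so are their operator norms. Passing from $n$ to $n'$ changes $Q$ and $M$ by bounded factors, and changes $Q^M$ by a factor $e^{O(M)}$.

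Take $K$ large enough, and fix multipliers for which (15) and (16) hold at both $n$ and $n'$. Consider a number $y=q_0\sum_jg_{ij}(a_j-a_j')$.

*Case 1: all $a_j,a_j'$ lie in $A_{n'}$.* Then $y\boldsymbol\omega_n$ is within $K\sqrt M/Q$ of an integer vector $z$. If $z=0$, then $|y|\le1$. Otherwise (16) gives $|y|\ge e^{-CM}Q^M$. Multiplying $A_{n'}$ by $|q_0|e^{CM}Q^{-M}$ gives a set that is $e^{CM}Q^{-M}$-aligned and lies within $e^{O(M)}$ of every real number.

*Case 2: all $a_j,a_j'$ lie in $A_n^*$.* Then $y=\langle z,\boldsymbol\omega_{n'}\rangle$, where $z$ is an integer vector satisfying the length bound of (15) at $n'$. Hence $y=0$ or $|y|\ge e^{-C_3M}Q^{-M}$, for a constant $C_3$. Multiplying $A_n^*$ by $w=|q_0|e^{C_3M}Q^M$ gives a $0$-aligned set within $e^{O(M)}$ of every point of $[-w,w]$.

Since $Q^M\ge2^{n^{d+1}}$ and $M=O(n^d)$, these two sets prove (i) and (ii) for large $n$. ∎
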